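# OPTIMAL TEST VECTORS FOR JOINT SCREENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint screening discards many atoms of a LASSO dictionary by means of one inner product with a "test vector" fixed in advance. This paper asks where $L$ test vectors should be placed, and how close they can come to the standard atom-by-atom test. For every dictionary in $\mathbb R^m$, we identify the smallest worst-case loss with a covering quantity and, for finite dictionaries, attain it in polynomial time. Both results hold up to absolute constants unless $L$ is doubly exponential in $m$. Cluster centers are optimal within a factor $2+o(1)$ when $\ln L=o(m)$, but can be far from optimal for larger budgets. On a $d$-dimensional manifold of atoms, a loss $\epsilon$ requires $\Theta(\epsilon^{-\min(d,s)})$ tests, with $s=(m-1)/2$ for sphere tests and $s=(m-2)/2$ for dome tests.

**Index Terms:** LASSO, joint screening, test vectors, covering.

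## 1. Introduction

Sparse representations of a vector $y\in\mathbb R^m$ in a dictionary $A=[a_1\dots a_n]$ of unit-norm atoms are commonly computed by solving the nonnegative LASSO problem

$$x^\star\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1. \tag{1}$$

Safe screening [1–3] shrinks this problem by certifying zeros of $x^\star$, at the price of one inner product per atom. Herzet and Drémeau [4] introduced "joint" tests, which handle a whole sphere or dome of atoms at once. Their procedure is specified by $L$ test vectors. In [4] these are the seeds of the clusters of a synthetic dictionary, and in the follow-up [5] they are a regular subsample of the atoms. To our knowledge, the best achievable performance is unknown, and no choice of test vectors comes with an optimality guarantee.

The closest results concern similarity search, where test vectors are called "pivots". Experiments indicate that good pivots are outliers [6]. Pivot tables are provably ineffective on random high-dimensional data [7]. Choosing the fewest pivots among the data, for one known query, is a dominating set problem [8].

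In this paper, we give nearly matching upper and lower bounds for an arbitrary dictionary, arbitrary test vectors and all safe spheres at once. Our construction adapts Dudley's idea of placing a net on an enclosing sphere [9]. The resulting halving of an exponent has worst-case counterparts in range searching [10] and Steiner spanners [11]. Our main lower bound uses the covering argument behind Cartan's lemma [12], and our algorithm uses the primal-dual method of Charikar and Panigrahy [13].

## 2. Standard and Joint Screening Tests

We assume $m\ge3$. We write $S$ for the unit sphere of $\mathbb R^m$, $B(z,r)$ for a closed Euclidean ball, $\angle(a,b)=\arccos\langle a,b\rangle$, and $\xi_+=\max(\xi,0)$. The set of atoms $\mathcal A$ may be any nonempty compact subset of $S$, so continuous dictionaries are included.

The dual solution of (1) is the projection $\theta^\star$ of $y/\lambda$ onto
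$$\mathcal D=\{\theta:\langle a,\theta\rangle\le1\ \text{ for all } a\in\mathcal A\}.$$
A ball $B(c,1-\tau)$ containing $\theta^\star$ is a *safe sphere*. For $c\ne0$, set $u=c/\|c\|$ and $\rho=\tau/\|c\|$. The standard test discards $a$ when $\langle a,u\rangle<\rho$.

The joint tests of [4, Sec. 4.3], whose regions are resized on line, discard $a$ when $U_t(a,u)<\rho$, where

$$\begin{aligned}
U^{\rm sph}_t(a,u)&=\langle t,u\rangle+\|a-t\|, && t\in\mathbb R^m,\\
U^{\rm dom}_t(a,u)&=\cos\big[(\angle(t,u)-\angle(t,a))_+\big], && t\in S.
\end{aligned}\tag{2}$$

These are the maxima of $\langle\cdot,u\rangle$ over the smallest ball and the smallest spherical cap centered at $t$ that contain $a$. Each test vector costs one inner product and one binary search in a presorted list.

## 3. The Loss of a Design

A *design* is a nonempty finite set $T$ of test vectors. We define its *loss* by

$$E(T)=\max_{a\in\mathcal A,\ u\in S}\ \min_{t\in T}\ \ell_t(a,u),\qquad \ell_t(a,u)=U_t(a,u)-\langle a,u\rangle_+ .\tag{3}$$

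The design discards every atom with $\langle a,c\rangle_+<\tau-E(T)\|c\|$. It is therefore as effective as the standard test with the safe radius enlarged by $E(T)\|c\|$, provided the enlarged radius is below 1. This proviso is natural: with a radius of 1 or more, the standard test never discards both $a$ and $-a$, so it removes no variable of a signed LASSO.

Our object of study is
$$E^\star(L)=\inf_{|T|\le L}E(T).$$

Every pair $u\in S$, $\rho>0$ comes from a safe sphere. Indeed, take $c=u/(1+\rho)\in\mathcal D$, $\tau=\rho\|c\|$, and $y=\lambda(c+(1-\tau)b)$ with $b\in S$. Projections are nonexpansive, so $\|\theta^\star-c\|\le1-\tau$. If $b$ can be chosen as an atom with $\langle b,u\rangle>\rho$, then $\langle b,y\rangle>\lambda$ and the solution of (1) is nonzero.

We treat the two families of tests together, with the following notation.

| Test | Exponent $s$ | Distance $\Delta(a,t)$ |
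|---|---|---|
| sphere | $(m-1)/2$ | $\lVert a-t\rVert$ |
| dome | $(m-2)/2$ | $\sin\min(\angle(a,t),\pi/2)$ |

In both cases, $\frac12\|a-t\|\le\Delta(a,t)\le\|a-t\|$. Statements without the label "sph" or "dom" hold for each family.

## 4. Optimal Designs

We first determine $E^\star(L)$. We then examine when cluster centers suffice, compare the two families of tests, and give a design procedure.

### 4.1. The optimal loss

The first lemma shows that a distant test vector is accurate in few directions. Let $\nu_a$ be the uniform probability on $\{u\in S:\langle a,u\rangle\ge0\}$ for sphere tests, and on $\{u\in S:\langle a,u\rangle=0\}$ for dome tests.

**Lemma 1.** *We always have $\ell_t(a,u)\le2\Delta(a,t)$. Moreover, for $\gamma\in[0,1]$ and $\epsilon>0$,*

$$\nu_a\{u:\ell_t(a,u)<(1-\gamma)\Delta(a,t)\}\le(1-\gamma^2)^s,\tag{4}$$

$$\nu_a\{u:\ell_t(a,u)<\epsilon\}\le\big(4\epsilon/\|a-t\|\big)^s.\tag{5}$$

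The second lemma shows that many distant vectors can cooperate, when placed on a shell around a cluster. Let $\sigma(k)$ be the least radius for which $k$ balls cover $S$.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Given $z\in S$, $r>0$ and an integer $k\ge1$, one can construct at most $k$ test vectors whose loss on $S\cap B(z,r)$ is at most $Crk^{-1/s}$, in time polynomial in $m$ and $k$. For sphere tests, there also exist $k$ vectors with loss at most $2r\sigma(k)^2$.*

This suggests dividing the budget among clusters of different sizes. Define

$$W(L)=\inf\Big\{w>0:\ \mathcal A\subset\bigcup_j B\big(z_j,\,w\,k_j^{1/s}\big),\quad \sum_j k_j\le L\Big\},\tag{6}$$

where the centers $z_j$ range over $\mathcal A$ and the $k_j$ over the positive integers. Our main result is that no design does substantially better than this strategy.

**Theorem 1.** *For every dictionary and every $L\ge1$,*

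$$\frac{W(L)}{8\,(1+\ln L)^{1/s}}\ \le\ E^\star(L)\ \le\ C\,W(L).\tag{7}$$

*If $m\to\infty$ with $\ln L=o(m^2)$, then $C$ can be replaced by $2+o(1)$, uniformly over dictionaries.*

The factor $(1+\ln L)^{1/s}$ is at most 4 whenever $\ln L\le2^{m-2}-1$. For $m\ge10$, this includes all $L\le10^{110}$. The general value of $C$ given by our proof is large, and we have not optimized it. The three statements are proved in Appendix A.

The lower bounds extend beyond the two shapes of [4]. For $t\in S$, the maximum of $\langle a,u'\rangle$ over unit vectors with $\langle t,u'\rangle=\langle t,u\rangle$ is
$$\cos\big(\angle(t,u)-\angle(t,a)\big)=\min\big(U^{\rm dom}_t,U^{\rm dom}_{-t}\big)(a,u).$$
Any rule that certifies $\langle a,c\rangle<\tau$ from $\langle t,c\rangle$, $\|c\|$ and $\tau$ alone is thus dominated by two dome tests (compare [8, Lemma 1]). Hence $L$ such rules have loss at least $E^\star_{\rm dom}(2L)$.

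### 4.2. Effectiveness of cluster centers

Let $R(L)$ be the least radius for which $L$ balls of $\mathbb R^m$ cover $\mathcal A$.

**Theorem 2.** *For every dictionary and every $L\ge1$,*

$$\Big(1-\sqrt{1-L^{-1/s}}\Big)R(L)\ \le\ E^\star(L)\ \le\ 2R(L).$$

*The centers of an optimal covering, normalized in the dome case, have loss at most $2R(L)$.*

The proof is in Appendix B. When $\ln L=o(m)$, optimal cluster centers are thus within a factor $2+o(1)$ of the best design. For the values $m=L=100$ used in [4], the theorem gives $0.7R(L)\le E^\star(L)\le2R(L)$.

### 4.3. Relative effectiveness of spheres and domes

It is shown in [4, Lemma 1] that the smallest dome is at least as effective as the smallest sphere. Yet the two tests are reported there to perform similarly. The next result, proved in Appendix B, determines how large the gap can be. Set
$$\kappa=\frac{2}{m-2}-\frac{2}{m-1}=\frac{2}{(m-1)(m-2)}.$$

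**Theorem 3.** *For every dictionary,*
$$E^\star_{\rm dom}(L)\le E^\star_{\rm sph}(L)\le 8C(1+\ln L)^{2/(m-2)}\,L^\kappa\,E^\star_{\rm dom}(L).$$
*For $\mathcal A=S$,*
$$E^\star_{\rm sph}(L)\ge\frac{L^\kappa\,E^\star_{\rm dom}(L)}{16C(1+\ln L)^{2/(m-1)}}.$$

The two families are therefore equivalent up to constants when $\ln L=O(m^2)$. Their ratio on $S$ tends to infinity whenever $\ln L/m^2\to\infty$.

### 4.4. A polynomial-time design procedure

Let $\mathcal A$ consist of $n>L$ distinct atoms; if $n\le L$, the design $T=\mathcal A$ has zero loss. Given $w>0$, put $N(z,k)=\mathcal A\cap B(z,wk^{1/s})$ for $z\in\mathcal A$ and $1\le k\le L$. Following [13], we proceed in two steps.

1. Start with weights $\mu=0$ on $\mathcal A$. Visit each atom once, and raise its weight as far as the constraints $\mu(N(z,k))\le k$ permit.
2. Scan the pairs with $\mu(N(z,k))=k$ by decreasing $k$. Keep a pair if its set is disjoint from those already kept.

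Run these steps for every positive number $w=\|a-b\|k^{-1/s}$ with $a,b\in\mathcal A$ and $k\le L$. Select the smallest $w$ for which $\mu(\mathcal A)\le L$. For each kept pair $(z_j,k_j)$, apply Lemma 2 to $B(z_j,3wk_j^{1/s})$ with budget $k_j$, and return the union $T$.

**Theorem 4.** *The procedure uses a number of real operations polynomial in $m$ and $n$. It returns at most $L$ test vectors, and*
$$E(T)\le24C(1+\ln L)^{1/s}E^\star(L).$$

The proof is in Appendix B.

## 5. Examples

We first consider continuous dictionaries. Their optimal rate has a phase transition at about half the ambient dimension, with no logarithmic factor even at the transition.

**Theorem 5.** *Let $\mathcal A$ be a compact $C^1$ submanifold of $S$ of dimension $d\ge1$. Then, with constants depending on $\mathcal A$,*
$$E^\star(L)=\Theta\big(L^{-1/\min(d,s)}\big).$$

Above the transition, good test vectors may have to leave the span of the dictionary. Let $\mathcal A=S\cap F$, where $F$ is a hyperplane through the origin. If $T\subset F$ and $u\perp F$, then $\ell_t(a,u)=\Delta(a,t)$. A loss $\epsilon$ then requires $\Omega(\epsilon^{-(m-2)})$ test vectors. This applies to every subsample of the atoms and every set of cluster means. Unrestricted dome tests need only $\Theta(\epsilon^{-(m-2)/2})$ vectors, the square root of that number.

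We next consider designs that serve all dictionaries simultaneously. Here the leading constant can be determined.

**Theorem 6.** *For $\mathcal A=S$,*
$$L^{-2/(m-2)}\le E^\star_{\rm dom}(L)\le\sigma(L)^2.$$
*In particular, $E^\star_{\rm dom}(L)=(1+o(1))L^{-2/m}$ when $m\to\infty$ with $\ln L=o(m^2)$.*

Theorems 5 and 6 are proved in Appendix C.

Finally, suppose that $n>L$ atoms have mutual distances at least $\delta$. Some ball in (6) must contain an atom other than its center, so $W(L)\ge\delta L^{-1/s}$. In the regime of Theorem 6, a dome design that ignores the dictionary is then optimal within a factor $(8+o(1))/\delta$, even for $L=n-1$.

## 6. Conclusions

We determined how well $L$ joint tests can imitate standard screening on a given dictionary. Cluster centers are nearly optimal for budgets subexponential in $m$. Larger budgets are well spent on shells around clusters, and domes can gain an unbounded factor over spheres only when $\ln L\gg m^2$.

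These results concern the worst case over safe spheres. They assume, as in [4], fixed test vectors whose inner products are used separately. We do not know whether the factor $(1+\ln L)^{1/s}$ in (7) can be removed for all dictionaries.

## Appendix A. Derivation of the Optimal Loss

For dome tests we write $h=\angle(t,a)$, $\beta=\angle(t,u)$ and $\psi=\angle(a,u)$. Two technical lemmas are deferred to Appendix D.

### A.1. Proof of Lemma 1

*Sphere tests.* We have
$$\ell_t(a,u)\le\|a-t\|-\langle a-t,u\rangle\le2\Delta,$$
and the first inequality is an equality on the support of $\nu_a$. If $t=a$, the event in (4) is empty. Otherwise it requires $\langle a-t,u\rangle>\gamma\|a-t\|$. By Lemma 3, this cap of $S$ has measure at most $\frac12(1-\gamma^2)^s$. Conditioning on a hemisphere gives (4).

*Dome tests.* If $h\ge\pi/2$, then $\ell_t\le1=\Delta$. Otherwise $\beta\ge\psi-h$ gives
$$\ell_t\le\cos[(\psi-2h)_+]-\cos\psi\le2\sin h.$$

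Now let $u\perp a$. Write $t=\cos h\,a-\sin h\,v$ with $v$ a unit vector orthogonal to $a$, and put $\xi=\langle v,u\rangle$, so that $\cos\beta=-\xi\sin h$. We claim that

$$\ell_t(a,u)\ge(1-\xi_+)\Delta(a,t).\tag{8}$$

When $h$ increases with $v$ fixed, $t$ moves at unit speed. Thus $\beta-h$ cannot increase, and $U_t$ cannot decrease. It therefore suffices to treat $h\le\pi/2$.

If $\xi\le0$, then $\beta\le\pi/2$ and $U_t\ge\sin h$. If $\xi>0$, then $\beta\ge h$ and
$$U_t=\sin h\,\Big(\sqrt{1-\xi^2\sin^2h}-\xi\cos h\Big).$$
The square root is concave in $\xi\in[0,1]$, hence at least $1-\xi+\xi\cos h$. This proves (8). The event in (4) thus requires $\xi>\gamma$, and Lemma 3 applies on $S\cap a^\perp$, a sphere of dimension $2s$.

For both families, (5) follows from (4) with $\gamma=1-\epsilon/\Delta$ when $\epsilon\le\Delta$. When $\epsilon>\Delta$, its right-hand side exceeds 1. ∎

### A.2. Proof of Lemma 2

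*Sphere tests.* Let balls of radius $\eta$ centered at the points of $V$ cover $S$, and take $T=z+2rV$. Fix $a\in S\cap B(z,r)$ and $u\in S$. The ray leaving $a$ in direction $-u$ meets the boundary of $B(z,2r)$ at a point $t_0=a-h_0u$, with $h_0\ge r$. Choose $t\in T$ with $\|t-t_0\|\le2r\eta$. Then
$$\|t-t_0\|^2=\|a-t\|^2+h_0^2-2h_0\langle a-t,u\rangle\ge2h_0\big(\|a-t\|-\langle a-t,u\rangle\big).$$
Hence $\ell_t(a,u)\le2r\eta^2$. Taking $\eta=\sigma(k)$ proves the last assertion of the lemma.

*Dome tests, $r\le1/4$.* The set $S\cap B(z,r)$ is a cap of angular radius $\alpha<\pi/12$, and $\sin\alpha\le r$. Let $V$ be an $\eta$-net of $S\cap z^\perp$, and take
$$T=\cos(2\alpha)\,z+\sin(2\alpha)\,V.$$

Fix $a$ in the cap, and write $u=\cos\psi\,a+\sin\psi\,v$ with $v$ a unit vector orthogonal to $a$. By continuity, some point $t_0=\cos h_0\,a-\sin h_0\,v$ with $h_0\in[\alpha,3\alpha]$ is at angle $2\alpha$ from $z$. Choose $t\in T$ with $\|t-t_0\|\le\eta\sin2\alpha$. Then $h\le3\alpha<\pi/4$. With $p=-\langle t,v\rangle$, we have $|p|\le\sin h$ and
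$$\cos\beta=\cos h\cos\psi-p\sin\psi.$$
We claim that

$$\ell_t(a,u)\cos h\le\sin h-p.\tag{9}$$

Suppose first that $\psi>\pi/2$. Then $\cos\beta\le-p$. This is immediate if $p<0$. If $p\ge0$, it follows from $p\le\cos h$ and $|\cos\psi|+\sin\psi\ge1$. Thus $\ell_t$ is at most its value at $\psi=\pi/2$, and we may assume $\psi\le\pi/2$.

If $\beta<h$, then $\ell_t=1-\cos\psi$, and $\cos\beta>\cos h$ gives
$$\ell_t\cos h<-p\sin\psi\le\sin h-p.$$
If $\beta\ge h$, then $0\le\beta-h\le\psi\le\pi/2$, and
$$\ell_t\cos h=\int_{\beta-h}^{\psi}\sin\omega\cos h\,d\omega\le\int_{\beta-h}^{\psi}\sin(\omega+h)\,d\omega=(\sin h-p)\sin\psi.$$
This proves (9). On the other hand,
$$\tfrac12\|t-t_0\|^2=1-\cos(h-h_0)+(\sin h-p)\sin h_0\ge(\sin h-p)\sin\alpha.$$
Combining the two bounds yields
$$\ell_t(a,u)\le\frac{\eta^2\sin^22\alpha}{2\sin\alpha\cos(\pi/4)}\le3r\eta^2.$$

*Dome tests, $r>1/4$.* By Lemma 4, at most $(4K)^{m-1}\le(4K)^{4s}$ balls of radius $1/4$, centered on $S$, cover $S$. Applying the previous construction to each of them gives a loss at most $3\eta^2/4\le3r\eta^2$.

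*Choice of $\eta$.* Put $K_1=16K^3$. For $\eta\le1$, the nets of Lemma 4 give in every case at most $(K_1/\eta)^{2s}$ vectors, with loss at most $3r\eta^2$. Choose $\eta=K_1k^{-1/(2s)}$. If this number exceeds 1, use $T=\{z\}$ instead, whose loss is at most $2r\le3r\eta^2$ by Lemma 1. The lemma follows with $C=3K_1^2$. ∎

### A.3. Proof of Theorem 1

*Upper bound.* Apply Lemma 2 to each ball of a covering in (6), with budget $k_j$. The union of these designs has at most $L$ vectors and loss at most $Cw$.

*Lower bound.* Let $|T|\le L$ and $\epsilon>E(T)$. Set $\Lambda=1+\ln L$ and $w=4\epsilon\Lambda^{1/s}$.

Fix $a\in\mathcal A$, and let $h_1\le h_2\le\cdots$ be its Euclidean distances to the test vectors. Every $u$ satisfies $\ell_t(a,u)<\epsilon$ for some $t\in T$, so (5) gives
$$\sum_k(4\epsilon/h_k)^s\ge1.$$
If $h_k>wk^{1/s}$ for every $k$, this sum would be less than $\sum_{k\le L}1/(\Lambda k)\le1$. Hence there is an integer $k(a)\in[1,L]$ such that the ball
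$$B_a=B\big(a,w\,k(a)^{1/s}\big)$$
contains at least $k(a)$ test vectors.

Now repeatedly select a ball $B_a$ with the largest $k(a)$ among those disjoint from the balls already selected. Each selected ball contains test vectors of its own, so the process stops. The selected centers $z_j$ and integers $k_j=k(z_j)$ satisfy $\sum_jk_j\le L$.

Every $B_a$ meets a selected ball, and the first one it meets has $k_j\ge k(a)$. Therefore $\|a-z_j\|\le2wk_j^{1/s}$. It follows that $W(L)\le2w=8\epsilon\Lambda^{1/s}$, which proves the lower bound.

*High dimension.* We first note that

$$E^\star_{\rm dom}(L)\le E^\star_{\rm sph}(L),\qquad W_{\rm sph}(L)\le L^\kappa W_{\rm dom}(L).\tag{10}$$

For $t\neq0$, the cap $\{b\in S:\langle b,t\rangle\ge\langle a,t\rangle\}$ lies in $B(t,\|a-t\|)$, so $U^{\rm dom}_{t/\|t\|}\le U^{\rm sph}_t$. For $t=0$ we have $U_t^{\rm sph}=1$, which bounds every dome value. This proves the first inequality. The second follows from $k^{2/(m-2)}\le L^\kappa k^{2/(m-1)}$ for $k\le L$.

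We use the following weak form of the covering bound of [14, 15]. There is an absolute constant $K_0$ such that, for $m\ge4$ and $0<\varphi\le\pi/2$, at most $K_0m^2(\sin\varphi)^{-(m-1)}$ caps of angular radius $\varphi$ cover $S$. Such a cap lies in a ball of radius $\sin\varphi$, and $\sigma(k)\le1$. Thus

$$\sigma(k)\le(K_0m^2/k)^{1/(m-1)}.\tag{11}$$

The last assertion of Lemma 2 now gives $E^\star_{\rm sph}\le(2+o(1))W_{\rm sph}$. If $\ln L=o(m^2)$, then $L^\kappa\to1$, and (10) transfers this bound to domes. ∎

## Appendix B. Proofs of Theorems 2–4

### B.1. Proof of Theorem 2

For both families,

$$\min_{|T|\le L}\ \max_{a\in\mathcal A}\ \min_{t\in T}\Delta(a,t)=R(L).\tag{12}$$

For spheres this is the definition of $R(L)$. For domes, $\Delta(a,t)$ is the distance from $a$ to the ray $\mathbb R_+t$. Normalizing the centers of a covering therefore gives "$\le$" (a zero center may be replaced by any unit vector). Conversely, $\Delta(a,t)\le r\le1$ implies $\|a-\sqrt{1-r^2}\,t\|\le r$, as in [4, App. B]. This gives "$\ge$".

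The upper bound follows from (12) and Lemma 1. For the lower bound, let $|T|\le L$, and choose $a\in\mathcal A$ with $\Delta(a,t)\ge R(L)$ for all $t\in T$. If $\sqrt{1-L^{-1/s}}<\gamma\le1$, then $L(1-\gamma^2)^s<1$. By (4), some $u$ satisfies $\ell_t(a,u)\ge(1-\gamma)R(L)$ for all $t\in T$. It remains to let $\gamma$ decrease to $\sqrt{1-L^{-1/s}}$. ∎

### B.2. Proof of Theorem 3

The first assertion follows from (7) and (10).

Now let $\mathcal A=S$. A single ball gives $W_{\rm dom}(L)\le2L^{-2/(m-2)}$. By Lemma 3, a ball of radius $r$ centered on $S$ covers a fraction at most $\min(1,r)^{m-1}\le r^{(m-1)/2}$ of $S$. Any covering in (6) with $s=(m-1)/2$ thus satisfies
$$1\le\sum_jw^sk_j\le w^sL.$$
Hence $W_{\rm sph}(L)\ge L^{-2/(m-1)}$. Inserting both estimates in (7) gives the second assertion. ∎

### B.3. Proof of Theorem 4

The kept sets are disjoint and have weights $k_j$, so $\sum_jk_j\le\mu(\mathcal A)$. After step 1, each atom $a$ belongs to a set $N(z,k)$ whose constraint is tight. This set meets a kept set $N(z_j,k_j)$ with $k_j\ge k$, so $\|a-z_j\|\le3wk_j^{1/s}$. Whenever $\mu(\mathcal A)\le L$, Lemma 2 therefore yields at most $L$ vectors with loss at most $3Cw$.

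Since $\mathcal A$ is finite and $n>L$, the infimum in (6) is positive and attained, and it equals one of the at most $n^2L$ values tried. For $w=W(L)$, summing the constraints over an optimal covering gives $\mu(\mathcal A)\le L$. The selected $w$ is thus at most $W(L)$, and (7) gives the stated bound. Each run involves $nL$ constraints and $L<n$, so the total cost is polynomial. ∎

## Appendix C. Proofs of Theorems 5 and 6

### C.1. Proof of Theorem 5

One ball gives $W(L)\le2L^{-1/s}$, and $L$ balls with $k_j=1$ give $W(L)=O(L^{-1/d})$. Theorem 1 yields the upper bound.

For the lower bound, let $\mu$ be the normalized volume on $\mathcal A$. There is a constant $M$ such that $\mu(B(t,r))\le Mr^d$ for all $t$ and $r$. Draw $a$ from $\mu$, and then $u$ from $\nu_a$. Let $|T|\le L$ and $E(T)<\epsilon<1/8$; if $E(T)\ge1/8$, there is nothing to prove. The events $G_t=\{\ell_t(a,u)<\epsilon\}$, $t\in T$, cover the probability space.

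*Case $d\ne s$.* Using (5) on dyadic annuli around $t$, we obtain
$$\Pr(G_t)\le M(4\epsilon)^d+\sum_{j\ge0:\ 2^{j+2}\epsilon\le1}M(2^{j+3}\epsilon)^d\,2^{-js}+(4\epsilon)^s=O\big(\epsilon^{\min(d,s)}\big).$$
Since $\sum_t\Pr(G_t)\ge1$, the result follows.

*Case $d=s$.* We restrict attention to directions nearly normal to $\mathcal A$, for which each test vector is useful at only one intermediate scale.

Fix $a_0\in\mathcal A$. Since $d\le m-2$, there is a unit vector $u_0$ orthogonal to $a_0$ and to the tangent space at $a_0$. On a sufficiently small neighborhood $\mathcal A'$ of $a_0$ in $\mathcal A$,
$$|\langle a-b,u_0\rangle|\le\|a-b\|/8\qquad(a,b\in\mathcal A').$$
The event $\Omega=\{a\in\mathcal A',\ \|u-u_0\|\le1/8\}$ has positive probability, independent of $T$ and $\epsilon$.

For $\|a-t\|\le1$ and $u$ in the support of $\nu_a$, we have
$$\ell_t(a,u)\ge\tfrac34\|a-t\|-\langle a-t,u\rangle_+.$$
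This is immediate for spheres. For domes it follows from (8), because $\langle a-t,u\rangle=\xi\sin h$ and $\sin h\ge\frac{\sqrt3}{2}\|a-t\|$.

On $\Omega\cap G_t$, the condition $8\epsilon\le\|a-t\|\le1$ therefore forces $\langle a-t,u\rangle\ge\frac58\|a-t\|$, and hence $\langle a-t,u_0\rangle\ge\frac12\|a-t\|$. For any two such atoms $a$ and $b$,
$$\tfrac12\|a-t\|\le\langle a-b,u_0\rangle+\|b-t\|\le\tfrac18\|a-t\|+\tfrac98\|b-t\|.$$
Thus $\|a-t\|\le3\|b-t\|$, and all these distances lie in one interval $[r_t,3r_t]$ with $r_t>0$. By (5),
$$\Pr(\Omega\cap G_t)\le M(8\epsilon)^s+M(3r_t)^s(4\epsilon/r_t)^s+(4\epsilon)^s=O(\epsilon^s).$$
Summing over $T$ gives $\Pr(\Omega)=O(L\epsilon^s)$, as required. ∎

### C.2. Proof of Theorem 6

*Lower bound.* Let $(a,u)$ be a uniformly random orthonormal pair, and let $q$ be the component of $t$ orthogonal to both vectors. Since $|\beta-h|\le\pi/2$,
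$$\|q\|^2=1-\cos^2h-\cos^2\beta=-\cos(\beta+h)\cos(\beta-h)\le\cos(\beta-h)\le\ell_t(a,u).$$
The variable $\|q\|^2$ has distribution $\mathrm{Beta}((m-2)/2,1)$, so $\Pr(\ell_t<\epsilon)\le\epsilon^{(m-2)/2}$. A union bound gives $L\epsilon^{(m-2)/2}\ge1$ for every $\epsilon>E(T)$.

*Upper bound.* Since $\ell_t\le1$, we may assume $\sigma=\sigma(L)<1$. By (12), there is a design of size at most $L$ such that every $b\in S$ satisfies $\langle t,b\rangle\ge\sqrt{1-\sigma^2}$ for some $t$. If $a=u$, the loss is zero. Otherwise, take $b=(a-u)/\|a-u\|$. Then $\beta>h$ and
$$2\sin\frac{\beta-h}{2}\ge\cos h-\cos\beta\ge\sqrt{1-\sigma^2}\,\|a-u\|.$$
Squaring gives
$$1-U_t\ge(1-\sigma^2)(1-\langle a,u\rangle)\ge(1-\sigma^2)(1-\langle a,u\rangle_+).$$
Hence $\ell_t\le\sigma^2$. The asymptotic statement follows from (11). ∎

## Appendix D. Technical Lemmas

Both lemmas are standard. They concern the unit sphere $S^N\subset\mathbb R^{N+1}$, with $N\ge1$.

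**Lemma 3.** *A cap of angular radius $\varphi\le\pi/2$ has normalized measure at most $\frac12\sin^N\varphi$.*

*Proof.* The measure is proportional to
$$\int_0^\varphi\sin^{N-1}\omega\,d\omega=\sin^N\varphi\int_0^1\frac{\xi^{N-1}\,d\xi}{\sqrt{1-\xi^2\sin^2\varphi}}.$$
The last integral is largest at $\varphi=\pi/2$, where the cap has measure $1/2$. ∎

**Lemma 4.** *Let $K=140$ and $0<\eta\le1$. Then $S^N$ contains an $\eta$-net of at most $(K/\eta)^N$ points, computable in time polynomial in this bound.*

*Proof.* Tile $\mathbb R^{N+1}$ by a grid of closed cubes of diameter $\eta$, and choose a point of $S^N$ in each cube that meets it. These cubes lie between the spheres of radii $1-\eta$ and $1+\eta$. The unit ball has volume at most $(2\pi e/(N+1))^{(N+1)/2}$. Comparing volumes, the number of cubes is at most
$$(2\pi e)^{(N+1)/2}\,2(N+1)\,2^N\eta^{-N}\le(16\pi e/\eta)^N\le(K/\eta)^N.$$
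Since $S^N$ is connected, these cubes are connected through common facets, and a graph search lists them. ∎
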